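\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\Seal}{\textsc{Seal}}
\newcommand{\Trap}{\textsc{Trap}}

\title{\Seal: A Short Proof of the Baiting Theorem\\
for Rational Agreement, Using Threshold Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A third of the participants can break Byzantine consensus under partial
synchrony. The \Trap{} protocol of Ranchal-Pedrosa and Gramoli copes with
$k$ rational and $t$ Byzantine players out of
$n>\max(\frac32k+3t,2(k+t))$ by paying rational players to betray their
coalition. Its theorem says that, once the coalition has produced two
conflicting predecisions, betraying dominates colluding, restores
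agreement, and costs correct players nothing.

We prove these guarantees with one counting argument and one comparison
of runs, for a simpler protocol, \Seal. The proof needs only $n>3t$ and
$n>2(k+t)$, and no larger deposit. As in \Trap, rational players do not
obstruct termination, and they hold the evidence of the conflict when they
choose whether to betray. Unlike \Trap, we assume ideal threshold
encryption, opaque to the scheduler. We also show that the unrestricted
$\epsilon$-$(k,t)$-robustness in which \Trap's theorem is phrased is
unattainable in its model, so we prove robustness only for the choice
between betraying and colluding.
\end{abstract}

\section{Introduction and Background}

Suppose that $n$ players must agree on a value although
$t_0=\lceil n/3\rceil-1$ of them may be Byzantine. Any $n-t_0$ players must
then be able to decide alone, so a coalition of $n-2t_0$ can lead two groups
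to different decisions~\cite{DLS}. Ranchal-Pedrosa and Gramoli~\cite{TRAP}
observed that such a coalition needs rational members, and that these can
be bought. Every player deposits $L$. A member who \emph{baits}, by joining
the attack and then exposing it, can win a reward $R=t_0L$. The reward
competes with that member's share $g$ of the loot.

The difficulty is to protect the baiter. Once the betrayal is visible, its
accomplices can submit the same evidence and claim the reward. \Trap{}
answers with two layers of reliable broadcast, proofs-of-baiting, a winner
consensus among the players not yet exposed, and a random beacon. Its
analysis must follow these components beyond their usual fault bounds.

\subsection{Our result}

We use the attack itself to protect the baiter. If fewer than half of the
players deviate, certifying two values $w<v$ ties up so many correct players
that \emph{the side of $v$ cannot be split again}. That side can thus
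certify only one list of encrypted messages. The list is decrypted
afterwards, and the first proof-of-fraud in it takes the whole reward. No
later claim counts, and no consensus protocol has to work with more than
$t_0$ faults.

Let $t\le t_0$, $n>2(k+t)$ and $R=t_0L>g$. We prove that \Seal{} is
$t_0$-immune and has the three properties that constitute the main theorem
of~\cite{TRAP} (Theorems 4.2, 4.4, 4.5 and the final corollary there):
\begin{itemize}
\item \emph{Baiting-agreement}: consensus is reached if the rational
players bait.
\item \emph{Baiting-dominance}: baiting never pays less than colluding,
and in every disagreement some rational player would have earned more by
baiting alone.
\item \emph{Lossfree-reward}: the coalition's own deposits pay the reward.
\end{itemize}
This covers all coalition sizes and deposits of~\cite{TRAP}
(Corollary~\ref{cor:main}). Three points delimit the result.

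First, the theorem of~\cite{TRAP} is phrased as robustness against all
joint deviations. We do not prove that statement, because it is false for
every protocol in the model (Section~\ref{sec:imp}). The analysis
in~\cite{TRAP} compares baiting with colluding, and so does ours.

Second, we keep two premises of that analysis. Rational players do not
obstruct termination, and those who join an attack are \emph{patient}: they
wait for the evidence before committing. An impatient coalition can defeat
\Seal. Appendix~\ref{app}, which the main proof does not use, removes
patience at the price of a larger deposit and a third consensus that
rational players follow.

Third, we add an assumption. We use threshold encryption, which requires a
key setup, and the scheduler cannot read encrypted contents.

\subsection{Related work}

Robustness is due to Abraham et al.~\cite{ADGH}. Baiting, the deposits, the
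reward $t_0L$ and the resolution of conflicts by a fixed order all come
from~\cite{TRAP}. The closest later proof we know is that of
SNARE~\cite{SNARE}. It revises the argument that protects baiters and
states the wider range $k+t<5n/9$, which we do not reach. It retains both
broadcast layers, the winner consensus and the lottery. Its variant for
coalitions too small to fork resolves conflicting certificates on sight, as
we do. STAKE~\cite{STAKE} treats repeated consensus and also measures
robustness by comparing betrayal with collusion after an attack has begun.

Srivastava and Gujar~\cite{SG} point out an equilibrium of \Trap, in a
repeated setting, in which nobody baits and the attack succeeds. Our
baiting game has no such equilibrium. Limits on economic deterrence close
to Section~\ref{sec:imp} appear in~\cite{BLR,COBRA}. Chung and
Liu-Zhang~\cite{CL} neutralize reporting rewards with side contracts, which
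are outside our model and that of~\cite{TRAP}.

Our ingredients are known. Signing the output of a black-box consensus is
the idea of ABC~\cite{ABC}. The bound of two branches appears
in~\cite{Zeno,ZLB} and is recalled in~\cite{TRAP}. Ordering ciphertexts
before decrypting them is secure causal broadcast~\cite{RB,CKPS}. Alerting
protocols~\cite{Chainlink,MBEJ} give the forfeited deposits to those who
raise an alert, for instance to the first in a fixed order. What we add is
the observation that the branch bound makes the list of claims unique, and
the proof that this permits.

\subsection{Roadmap}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:imp} shows
what no protocol can achieve. Section~\ref{sec:seal} contains \Seal{} and
its whole proof. Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:model}

There are $n\ge4$ players with private channels. A scheduler delays messages
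up to a finite bound unknown to the players. A \emph{quorum} is a set of
$q=n-t_0$ players. Since $3t_0<n$, two quorums share more than $t_0$ players.

\mypar{Failure model.}
The \emph{coalition} consists of $k\ge1$ rational players and $t\le t_0$
Byzantine players. We write $c=k+t$ and assume $n>2c$ throughout. The other
players are correct. Values are signed proposals and are totally ordered.
A run reaches \emph{consensus} if all correct players decide the same
proposed value. It is a \emph{disagreement} if two of them decide
differently.

\mypar{Utilities.}
Utilities are bounded and depend only on the decisions and the payments.
As in~\cite{TRAP}, a disagreement gives each rational player $g=G/k$, where
$G$ is the total loot, and an ordinary agreement gives it less. A player
that receives no reward gets at most $g$. A player rewarded in a run that
reaches consensus gets at least its net receipts.

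\mypar{Cryptography.}
We treat cryptography as ideal, and so omit the term $\epsilon$ that
accounts for its failure. Signatures are unforgeable, and rational players
keep their keys and encryption coins private. A player can \emph{seal} a
string in an \emph{envelope}, which publicly bears its author's signature
and a label. Each player can release a share of a given envelope, and any
$\lceil n/2\rceil$ valid shares open it to the same content. Until then, the
content is hidden from the other players and the scheduler, and cannot be
transferred to another envelope. This is the usual abstraction of labelled
threshold encryption secure against chosen ciphertexts~\cite{ShG}, with
padded plaintexts. The correct players can open an envelope by themselves,
and the coalition cannot.

\mypar{Ordinary consensus.}
We use one standard result~\cite{DLS,BKM}. For every efficiently checkable
predicate $P$ there is a partially synchronous protocol in which a correct
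player outputs at most once, and only a string satisfying $P$. If at most
$t_0$ players deviate and all others eventually start with inputs satisfying
$P$, then all those others output the same string. A protocol is
\emph{$t_0$-immune} if it reaches consensus, at no cost to the other
players, whenever at most $t_0$ players deviate.

\section{Impossibility without Betrayal}\label{sec:imp}

The partition argument of~\cite{DLS} shows that a protocol must win over
members of the coalition. This is the content of the necessity
theorem~\cite[Theorem 3.2]{TRAP}. Let
$m=\lfloor (c-n)/2+t_0\rfloor+1$.

\begin{thm}\label{thm:imp}
In any $t_0$-immune protocol, and for any set $J$ of fewer than $m$
coalition members, the other members and the scheduler can cause a
disagreement on suitable inputs, with probability arbitrarily close to
$1$, whatever $J$ does.
\end{thm}

\begin{proof}
Let $D$ be the coalition without $J$. The bound on $|J|$ says that
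$2(q-|D|)\le n-c$, so there are disjoint sets $A,B$ of $q-|D|$ correct
players each. Every member of $D$ runs two copies of the protocol. One
talks to $A$, where all inputs are $0$, and the other to $B$, where all
inputs are $1$. The scheduler delays all other messages. Each side sees a
run in which $t_0$ players crashed at the start, so it decides its own
input if the delay is long enough.
\end{proof}

Definition 2.3 of~\cite{TRAP} requires that, for every Byzantine strategy
and every joint deviation of the rational players, some deviator gains at
most $\epsilon$ under every scheduler. For small $\epsilon$ this fails
whenever $m\ge1$. Let the Byzantine players follow the protocol unless they
first receive an agreed signal that the protocol does not send. On that
signal they run the attack above with $J=\emptyset$. If the rational players
follow the protocol, they get an ordinary agreement. If they signal and
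attack, each gets an expected utility arbitrarily close to $g$. The case
$n=10$, $k=3$, $t=1$ lies within the bounds of~\cite{TRAP}.

A protocol can therefore only make collusion unstable, by offering a
colluder something better.

\section{\Seal: Reaching Rational Agreement}\label{sec:seal}

\subsection{Overview: the protocol and the baiting game}

A \emph{certificate} for a value is a set of $q$ signatures on it by
distinct players. The value is \emph{certified} if $q$ players sign it during
the run. A \emph{proof-of-fraud} (PoF) is a pair of certificates for
different values, and it \emph{exposes} the players that appear in both.
A \emph{bait} is an envelope labelled $v$ that contains a PoF whose larger
value is $v$. A \emph{$v$-list} is a sequence of $q$ envelopes labelled $v$
with distinct authors. A \emph{$v$-block} is a $v$-list signed by a quorum.
We identify blocks that have the same list.

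\mypar{Protocol.} Each player deposits $L$ and proceeds as follows.
\begin{enumerate}
\item Run ordinary consensus on the proposals. Sign and broadcast the output
$v$. On obtaining a certificate for $v$, broadcast it and \emph{predecide} $v$.
\item Broadcast an empty envelope labelled $v$.
\item On collecting a $v$-list, propose it to an instance of ordinary
consensus on $v$-lists. Sign and broadcast the output.
\item On obtaining any block, at any time, forward it to everyone. Open its
envelopes in order, broadcasting one's share of each only after all earlier
ones have opened as non-baits.
\end{enumerate}
A player decides by the first rule that applies, and keeps running afterwards.
\begin{itemize}
\item[(a)] On obtaining a PoF, forward it and decide its smaller value.
\item[(b)] On opening a whole $v$-block without finding a bait, decide $v$.
\end{itemize}
The author of the first bait in a block \emph{wins}. It receives the deposits
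of the first $t_0$ other players exposed by its PoF, that is, $R=t_0L$.

If one correct player obtains a block, then all do. By induction along the
list, they all open it up to its first bait, or to its end if it has none.
This needs no help from the coalition.

\mypar{The baiting game.}
Fix arbitrary strategies for the Byzantine players and the scheduler. Give
each rational player $i$ any \emph{colluding strategy} $\phi_i$ that seals no
bait. Its \emph{baiting strategy} $\eta_i$ acts exactly like $\phi_i$, except
that it makes each envelope a bait whenever it holds a suitable PoF. Each
rational player chooses between $\phi_i$ and $\eta_i$. The two premises taken
from~\cite{TRAP} are the following.
\begin{itemize}
\item \emph{Patience.} If $w<v$ are both certified and a rational player
signs $w$, then it holds both certificates whenever it seals an envelope
labelled $v$.
\item \emph{Progress.} The rational players let every correct player
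predecide. If these predecisions are all equal, they follow steps 2--4 for
that value.
\end{itemize}
Patience corresponds to the wait for PoFs in~\cite[Section 4.2]{TRAP}.
Progress is the preference for termination used
in~\cite[Theorem 4.2]{TRAP}. With equal predecisions only one value can be
certified, so there is neither loot nor reward to deviate for.

\subsection{Baiting component: a unique list of claims}

\begin{lem}\label{lem:count}
At most two values are certified. If two are, then each has at most one block.
\end{lem}

\begin{proof}
Among any three quorums, two share a correct player. Otherwise
$3(q-c)\le n-c$, which gives $2c\ge 2n-3t_0>n$. A correct player signs at
most one value and at most one list, and the list is labelled with that
value. So no correct player lies in two of the quorums that sign three
different values. Likewise, none lies in two of the quorums that sign a
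value $w$ and two different $v$-lists, for $v\ne w$.
\end{proof}

Every quorum contains a correct player. Hence a certified value was
proposed, the label of a block is certified, and every decided value is
certified.

\begin{lem}\label{lem:fork}
In a disagreement, some correct player opens a whole block, and more than
$t_0$ of its authors are coalition members that signed a certified value
smaller than its label. None of these members plays its baiting strategy.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:count}, the two decisions $w<v$ are the only certified
values. Rule (a) yields only $w$, so a correct player opened a whole $v$-block
and found no bait. Its authors form a quorum, so more than $t_0$ of them
signed $w$. A correct player that signs $w$ seals nothing labelled $v$. By
patience, a baiting player that signs $w$ seals only baits labelled $v$.
\end{proof}

\begin{thm}[immunity and baiting-agreement]\label{thm:agree}
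\Seal{} is $t_0$-immune. In the baiting game, it reaches consensus whenever
at most $t_0$ coalition members do not play a baiting strategy, and in
particular when all rational players bait.
\end{thm}

\begin{proof}
Suppose that at most $t_0$ players deviate. The others, who number at least
$q$, sign and predecide the same $v$. No other value is certified, so there is
no PoF, no bait and no payment. These players all collect a $v$-list, sign the
same list in step 3, open the resulting block and decide $v$.

In the baiting game, Lemma~\ref{lem:fork} excludes a disagreement, and it
remains to show termination. By progress, all correct players predecide. If
two predecisions differ, their certificates reach every correct player, and
rule (a) applies. Otherwise only one value is certified and at most $t\le t_0$
players deviate from steps 2--4, so the first paragraph applies.
\end{proof}

The theorem counts $c-t_0$ baiters where~\cite{TRAP} counts $m$. This does
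not affect the conclusion, because baiting turns out to be dominant for all
$k\ge c-t_0$ rational players. The variant in Appendix~\ref{app} achieves $m$.

\subsection{Financial component: deposits and reward}

We compare strategies run by run, fixing all random choices. Let some
rational players switch from colluding to baiting. Call an envelope of the
old run \emph{changed} if the switch makes it a bait.

\begin{lem}\label{lem:switch}
If no correct player releases a share of a changed envelope in the old run,
then the switch affects no utility. Otherwise, one of the switching players
gets at most $g$ in the old run and at least $R$ in the new one.
\end{lem}

\begin{proof}
The coalition cannot open an envelope alone. The two runs therefore coincide,
apart from hidden contents, until a correct player releases a share of a
changed envelope. If this never happens, they have the same decisions and
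payments.

Otherwise consider the first such release. Let the envelope have author $i$
and label $v$. It lies in a $v$-block $X$ whose earlier envelopes are not
baits, and $i$ held certificates for $v$ and for some $w<v$. These facts hold in
both runs. By Lemma~\ref{lem:count}, in both runs $w$ and $v$ are the only
certified values and $X$ is the only $v$-block. So no other block can contain
a bait.

In the old run, the only envelope of $i$ in $X$ is not a bait, so $i$ does not
win and gets at most $g$. In the new run it is the first bait in $X$. No
correct player can then decide $v$, and all of them obtain its PoF. Thus they
all decide $w$, and $i$ wins $R$ and keeps its deposit.
\end{proof}

\begin{thm}[baiting-dominance and lossfree-reward]\label{thm:dom}
Let $R=t_0L>g$. The following hold in every run of the baiting game.
\begin{enumerate}
\item No rational player loses by switching from colluding to baiting. If the
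run is a disagreement, some rational player gains at least $R-g$ by switching
alone.
\item If a nonempty set of baiting players jointly switches to colluding, one
of them gains nothing. That player may depend on the run.
\item At most one reward is paid, all correct players agree on it, and it only
moves deposits within the coalition.
\end{enumerate}
\end{thm}

\begin{proof}
(1) The first claim is Lemma~\ref{lem:switch} for one player. In a
disagreement, since $t\le t_0$, one of the authors given by
Lemma~\ref{lem:fork} is a colluding rational player. By patience, its switch
changes its envelope in that block. The envelope was opened, so a correct
player released a share of it, and the second case of Lemma~\ref{lem:switch}
applies.

(2) Apply Lemma~\ref{lem:switch} to the reverse switch.

(3) A bait is labelled with the larger of two certified values, so by
Lemma~\ref{lem:count} at most one block contains one. If a correct player
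obtains that block, all find the same first bait. Its PoF exposes more than
$t_0$ players, hence at least $t_0$ besides the winner. A correct player is
never exposed and seals no bait.
\end{proof}

We now collect these results for the parameters of~\cite{TRAP}.

\begin{cor}\label{cor:main}
Let $n>\max(\frac32k+3t,2(k+t))$, $m\ge1$ and $R=t_0L$, where
\[
L>\frac{m}{k(t_0-m+1)}\,G
\qquad\text{or}\qquad L>\frac{G}{t_0}.
\]
In the model of Section~\ref{sec:model}, \Seal{} is $t_0$-immune. Under
patience and progress, baiting is weakly dominant for every rational player
in the baiting game, leads to consensus when they all play it, and is
lossfree. Every $\epsilon$-Nash equilibrium of that game ends in a
disagreement with probability at most $k\epsilon/(R-g)$.
\end{cor}

\begin{proof}
The bound on $n$ gives $t\le t_0$ and $n>2c$. Since $1\le m\le t_0$, either
deposit gives $t_0L>G/k$. Theorems~\ref{thm:agree} and~\ref{thm:dom} therefore
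apply. If a disagreement has probability $p$, then by
Theorem~\ref{thm:dom}(1) the expected gains of the $k$ players from baiting
alone add up to at least $p(R-g)$. In an $\epsilon$-Nash equilibrium each of
these gains is at most $\epsilon$.
\end{proof}

If instead $m\le0$, then $c<n-2t_0$. Any two quorums then share a correct
player, so at most one value is certified and no deposit is needed.

\section{Conclusion}\label{sec:end}

A minority coalition that has split the correct players once cannot split
them again. With threshold encryption, this fixes the winner of the reward
before any betrayal is visible, and the guarantees of baiting follow for
patient players. We leave open whether an equally short argument works with
plain commitments, or with coalitions of $n/2$ players or more.

\appendix
\section{Discussion: Coalitions That Do Not Wait}\label{app}

An impatient coalition can have $v$ decided first and certify some $w<v$
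afterwards. A symmetric variant of \Seal{} handles every order of events when
$n>\max(\frac32k+3t,2(k+t))$. It uses ordinary consensus with quorums of size
$n-t$, which is safe with fewer than $n-2t$ deviators and live with at most
$t$~\cite{MNR}. Here $c<n-2t$, so this consensus is always safe. We make three
changes.
\begin{itemize}
\item A label includes a certificate for its value, and any envelope that
contains a PoF is a bait.
\item The winner of a block takes $L/2$, instead of $L$, from each of the
$t_0$ players.
\item Players still forward blocks and PoFs, but rules (a) and (b) are
replaced. Each player signs and broadcasts one \emph{report}: the first block
or PoF it obtains. It decides $v$ on $q$ reports of a $v$-block that it finds
bait-free. It also proposes reports from $n-t$ distinct players to a third
consensus, with quorums of size $n-t$, and opens the blocks in the output. If
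still undecided, it decides the label of the first bait-free one. If there is
none, it holds a PoF and decides its smaller value.
\end{itemize}
Progress now also requires rational players to report to everyone and to
follow the third consensus.

\begin{thm}
Let $n>\max(\frac32k+3t,2(k+t))$ and $(t_0-1)L/2>g$. Assume progress, but not
patience. The variant is $t_0$-immune, and its payments stay within the
coalition. It reaches consensus if all rational players bait, or if $m\ge1$
coalition members seal only baits. Baiting never pays less than colluding, and
in every disagreement some rational player would gain by baiting alone.
\end{thm}

\begin{proof}
With at most $t_0$ deviators, there is one certified value and one block, as in
Theorem~\ref{thm:agree}, and at least $q$ players report that block. This gives
immunity, and also termination when the predecisions are equal. Whenever a
correct player obtains a PoF, all non-Byzantine players report and the third
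consensus terminates. So every run terminates. By Lemma~\ref{lem:count} at most
two blocks pay, so the deposits of the exposed players suffice.

We claim that in a disagreement, correct players open bait-free blocks for two
different values. All decisions drawn from the third consensus are equal, so
one of the two conflicting decisions rests on $q$ reports of a bait-free block
$X$. If both rest on $q$ reports, the claim holds. Otherwise, the reporters of
$X$ and the $n-t$ reporters in the output share at least $q-t$ players. We have
$q-t>c$, because $k+2t<2n/3<q$. One of these players is thus correct, so $X$ is
in the output, and the other decision also comes from a bait-free block.

The two blocks have more than $t_0$ common authors, none of them correct. So one
is rational, and it held a PoF when it sealed the later of its two envelopes.
This cannot happen if all rational players bait. If $m$ members seal only
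baits, then both sets of authors avoid them. Hence $2q-(n-m)\le c-m$, contrary
to the definition of $m$.

Finally, let one player switch to baiting. As in Lemma~\ref{lem:switch}, no
utility changes unless a correct player releases a share of a changed envelope.
In that case the player wins that block. By Lemma~\ref{lem:count} there is at
most one other block, so by the claim the new run reaches consensus. The player
nets at least $t_0L/2-L/2>g$, whereas colluding gave it at most $g$. In a
disagreement, this case occurs for the rational author found above.
\end{proof}

The deposit $L>2g/(t_0-1)$ is that of~\cite{TRAP} for $m=2$, so the deposit
of~\cite{TRAP} suffices for this variant whenever $m\ge2$.

\end{document}
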